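# When Is Marginal Confounder Ranking Valid? A Square-Root Law for the Bross Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-dimensional propensity score (hdPS) method ranks covariates one at a time by the Bross formula and adjusts for the leading ones. Haris and Platt (2021) asked for necessary and sufficient conditions under which such a ranking is valid. We give such conditions for models in which each covariate acts in a fixed direction. For binary covariates, we prove that the joint confounding left by any adjustment set is at most five times the square root of the sum of the omitted absolute scores. This holds for any number of covariates, any prevalences and any effect sizes, under two conditions. The covariates must be totally positive in the directions of their effects, and either the exposure or the outcome model must be additive, with an arbitrary link. The square root is optimal. With $p$ covariates of general type the bound loses a factor of order $\sqrt{\log p}$, which a modified score removes. The dependence condition is also necessary: when it fails, there are marginal distributions and logistic models under which an indispensable confounder has score zero. Finally, for independent binary covariates that are not rare, we show that the ranking is uniformly valid exactly when the exposure model is noise stable.

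## 1 Introduction

An observational comparison of exposed and unexposed subjects is only as credible as its adjustment for confounding. In health care databases the candidates for adjustment are thousands of diagnosis, procedure and prescription codes. An investigator can neither adjust for all of them nor review them individually, so the choice is left to an algorithm.

A standard algorithm in pharmacoepidemiology is the hdPS of Schneeweiss et al. (2009). Using the formula of Bross (1966), it scores each covariate by the bias that it would produce if it were the only confounder, and keeps those with the largest scores. Haris and Platt (2021) extended the score to general variable types and constructed efficient estimators of it. They also discussed the main objection to the method: confounding is a joint property of the covariates, whereas each score sees only one. They computed the scores in a linear example with independent covariates, and posed the problem of finding necessary and sufficient conditions for validity.

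Support for hdPS has come mainly from simulations (e.g. Franklin et al., 2015; Karim et al., 2018). Sure screening theory (Fan and Lv, 2008) assumes that every relevant covariate has a visible marginal signal, which is the property in question here. Monotonicity has been used to determine the sign of confounding bias (VanderWeele, 2008). Choo et al. (2024) bound the bias of an adjustment set through a joint measure of conditional dependence, and Brockschmidt et al. (2026) attribute bias to covariates by comparing many adjustment sets. None of these results bounds joint confounding by one-variable scores.

The closest results are correlation inequalities. In our language, the inequality of Simon (1980) bounds crude confounding by the sum of the scores when all variables form a ferromagnetic Ising model with no external field. This forces every prevalence to be one half. The inequality of Newman (1980) allows general positive dependence, but involves Lipschitz constants and so deteriorates for steep links. For independent fair coins, Talagrand (1996) bounded the covariance of increasing functions from below in terms of the sum $\delta$ of the scores; see also Kalai et al. (2016). In that setting, results of Benjamini et al. (1999), Keller and Kindler (2013) and Peres (2004) can be combined into an upper bound for threshold functions, which decays as a negative power of $\log(1/\delta)$.

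In this paper we prove an upper bound of the optimal order $\sqrt\delta$. It holds for every adjustment set and allows dependent and arbitrarily rare covariates. We then show that our dependence condition is exactly what validity requires, and we characterize the admissible exposure models for independent binary covariates that are not rare. All proofs are in the Web Appendices.

## 2 Marginal Scores and Joint Confounding

### 2.1 Motivation

Consider an outcome $O\in[0,1]$, an exposure $E\in\{0,1\}$ with mean $\mu_E\in(0,1)$, and covariates $C=(C_1,\dots,C_p)$ in $\mathcal C=\prod_j\mathcal C_j$. Each $\mathcal C_j\subseteq\mathbb R$ has at least two and at most $L\le\infty$ values. Define
$$\pi(c)=\Pr(E=1\mid C=c),\qquad \tau(c)=\mathbb E(O\mid C=c).$$
For a function $h$ of $C$ and a set $A\subseteq\{1,\dots,p\}$, write $h_j=\mathbb E(h\mid C_j)$ and $h_A=\mathbb E(h\mid C_A)$. The difference score of Haris and Platt is
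$$\phi_j=\mathbb E(\tau_j\mid E=1)-\mathbb E(\tau_j\mid E=0),$$
and their ratio score $\psi_j$ is the quotient of the same two terms. An analysis that adjusts for $A$ targets
$$\mathrm{ATE}(A)=\mathbb E\{\mathbb E(O\mid E=1,C_A)-\mathbb E(O\mid E=0,C_A)\}.$$

The scores are derived under Bross's spurious effect hypothesis $O\perp E\mid C$. Under it, any nonzero value of $\mathrm{ATE}(A)$ is confounding bias.

**Lemma 1.** *Let $\gamma_j=\operatorname{Cov}(\pi_j,\tau_j)$. Then $\phi_j=\gamma_j/\{\mu_E(1-\mu_E)\}$. If $O\perp E\mid C$ and $0<\pi<1$, then*
$$\mathrm{ATE}(A)=\mathbb E\left\{\frac{\operatorname{Cov}(\pi,\tau\mid C_A)}{\pi_A(1-\pi_A)}\right\}.$$

We therefore define the *residual confounding* of $A$ as
$$R(A)=\mathbb E\,\bigl|\operatorname{Cov}(\pi,\tau\mid C_A)\bigr|.$$
Under the hypothesis, $\eta\le\pi\le1-\eta$ implies $|\mathrm{ATE}(A)|\le R(A)/\{\eta(1-\eta)\}$. Nonzero exposure effects are treated in Section 3.3.

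### 2.2 Two Notions of Validity

Haris and Platt do not fix a definition of validity, so we consider a minimal one and a demanding one. The ranking is *weakly valid* on a class of distributions if a covariate with score zero can always be dropped:
$$\phi_j=0\quad\Longrightarrow\quad R(\{j\}^c)=0.$$
It is *uniformly valid* if there is a single nondecreasing function $\Omega$, with $\Omega(\delta)\to0$ as $\delta\to0$, such that throughout the class
$$R(A)\le\Omega\Bigl(\sum_{j\notin A}|\phi_j|\Bigr)\quad\text{for every }A.$$
Uniform validity says that no joint confounding effect can hide behind scores with a small total. The top $K$ covariates minimize this bound among all sets of size $K$.

### 2.3 More on the Models

Let $s\in\{-1,1\}^p$. A function on $\mathcal C$ has *direction* $s$ if it is nondecreasing in $s_jc_j$ for each $j$. We call $f$ an *additive threshold model* with direction $s$ if
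$$f(c)=\int 1\Bigl\{\sum_j a_j(c_j,\omega)>0\Bigr\}\,\nu(d\omega),\tag{1}$$
where $\nu$ is a probability measure and each $s_ja_j(\cdot,\omega)$ is real-valued and nondecreasing.

This class contains $F\{\sum_j a_j(c_j)\}$ for every nondecreasing left-continuous $F:\mathbb R\to[0,1]$. It thus covers logistic, probit and linear probability models, as well as rules that treat when a risk score exceeds a cut-off. It also allows each prescriber $\omega$ to use different weights.

A density $\rho$ with respect to a product of $\sigma$-finite measures is *multivariate totally positive* (MTP$_2$) if
$$\rho(c\vee c')\,\rho(c\wedge c')\ge\rho(c)\,\rho(c'),$$
where maxima and minima are taken coordinatewise (Karlin and Rinott, 1980). For a strictly positive law of binary covariates, this says that the odds ratio between any two covariates, given all the others, is at least one.

## 3 Our Validity Framework

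### 3.1 A Square-Root Law

Fix directions $s$ for the exposure and $t$ for the outcome. We need two conditions.

**Condition 1.** Both $(s_jC_j)_{j\le p}$ and $(t_jC_j)_{j\le p}$ have MTP$_2$ densities.

**Condition 2.** The functions $\pi$ and $\tau$ have directions $s$ and $t$ respectively, and at least one of them is an additive threshold model with its direction.

Independent covariates satisfy Condition 1 for all $s$ and $t$. When $s=t$, it describes markers of a common tendency, such as ill health, which may be arbitrarily strongly dependent. In general it implies that the covariates with $s_j=t_j$ are independent of those with $s_j\ne t_j$. Condition 2 resembles double robustness: one regression needs an additive structure, we need not know which, and the other is only required to be monotone. The linear simulation designs of Haris and Platt satisfy both conditions once the outcome is mapped increasingly into $[0,1]$.

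**Theorem 1.** *Let $\Lambda=\min\{L-1,\ 32\lceil\log_2(8p)\rceil\}$, so that $\Lambda=1$ for binary covariates. Under Conditions 1 and 2, every set $A$ satisfies*
$$R(A)\le10\Bigl(\Lambda\sum_{j\notin A}|\gamma_j|\Bigr)^{1/2}\le5\Bigl(\Lambda\sum_{j\notin A}|\phi_j|\Bigr)^{1/2}.\tag{2}$$
*Moreover, whatever the values of $p$ and $L$,*
$$R(A)\le114\Bigl\{\sum_{j\notin A}\operatorname{sd}(\pi_j)\operatorname{sd}(\tau_j)\Bigr\}^{1/2}.\tag{3}$$
*The sums may be restricted to the covariates that enter the additive threshold model.*

Theorem 1 places no lower bound on prevalences, effect sizes or eigenvalues, and no upper bound on the slope of the link. Section 4 shows that the exponent $1/2$ cannot be improved.

**Comment 1.** Since $O\le1$, we have $|\phi_j|\le|\psi_j-1|$, so (2) also holds for the ratio score. For binary covariates $\operatorname{sd}(\pi_j)\operatorname{sd}(\tau_j)=|\gamma_j|$. The product in (3) is therefore a second extension of the Bross formula to general variables.

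**Comment 2.** The omitted covariates need not be measured, so (2) extends Bross's size rule to several confounders. If $k$ binary confounders satisfying our conditions jointly produce a spurious risk difference $d$, then one of them has $|\phi_j|\ge\mu_E(1-\mu_E)d^2/(100k)$.

**Comment 3.** The difficulty lies in links whose slope varies greatly. Suppose that $s=t$ and $\pi=F(\sum_ja_j)$, where $0<\lambda_1\le F'\le\lambda_2$ on an interval containing the range of the index. Then Newman's argument gives the linear bound $R(A)\le(\lambda_2/\lambda_1)\sum_{j\notin A}\gamma_j$.

### 3.2 Necessary and Sufficient Conditions

#### 3.2.1 The covariate distribution

Prevalences vary between databases, so a justification of the ranking should not depend on them. Suppose that each $\mathcal C_j$ is a set of integers with counting measure, or an interval with Lebesgue measure. Let $\rho$ be a strictly positive continuous density. Its *dependence class* $[\rho]$ consists of all densities proportional to $\rho(c)\prod_j\ell_j(c_j)$, with each $\ell_j$ positive, bounded and continuous. For binary covariates, this fixes all conditional odds ratios and lets the prevalences vary.

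**Theorem 2.** *For any $\rho$, $s$ and $t$, the following are equivalent.*

1. *The density $\rho$ satisfies Condition 1.*
2. *Inequality (2) holds for every covariate density in $[\rho]$, every $(\pi,\tau)$ satisfying Condition 2, and every $A$.*
3. *The ranking is weakly valid for every covariate density in $[\rho]$ and every pair of additive logistic models with directions $s$ and $t$.*

*If they fail, there is a distribution as in 3, with $O\perp E\mid C$, in which some covariate has $\phi_j=0$ and yet $\mathrm{ATE}(\{j\}^c)\ne0$.*

There is thus no intermediate case. Either the ranking can place an indispensable confounder last, even in a logistic model, or it obeys the square-root law for every link. If validity is required for all directions $s$ and $t$, the necessary and sufficient condition becomes mutual independence of the covariates.

#### 3.2.2 The exposure model

We next ask how far additivity can be relaxed. Let $A_\zeta$ omit each covariate independently with probability $\zeta$, and put
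$$S_\pi(\zeta)=\mathbb E\operatorname{Var}(\pi\mid C_{A_\zeta}),$$
where the expectation also averages over $A_\zeta$. This is the mean squared change in the propensity score when a random fraction $\zeta$ of the covariates goes unrecorded. A family of exposure models is *noise stable* if $S_\pi(\zeta)\to0$ uniformly over the family as $\zeta\to0$ (Benjamini et al., 1999).

Let $\Omega_\pi(\delta)$ be the supremum of $R(A)$ over all coordinatewise monotone $\tau:\mathcal C\to[0,1]$ and all $A$ with $\sum_{j\notin A}|\phi_j|\le\delta$.

**Theorem 3.** *Let the covariates be independent and binary, with prevalences in $[\eta,1-\eta]$, and let $\pi$ be coordinatewise monotone. For all $\zeta,\delta\in(0,1]$ and all integers $d\ge1$,*
$$S_\pi(\zeta)\le\Omega_\pi(\sqrt\zeta)+\tfrac14\sqrt\zeta,\qquad \Omega_\pi(\delta)\le S_\pi(1/d)^{1/2}+(6/\sqrt\eta)^{d/2}\delta^{1/4}.$$
*Consequently, for fixed $\eta$ and any family of such exposure models, of any dimensions, the ranking is uniformly valid over monotone outcome regressions if and only if the family is noise stable.*

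Unlike Theorem 1, this result follows by adapting existing methods, those of Talagrand (1996), Benjamini et al. (1999) and Keller and Kindler (2013).

### 3.3 Nonzero Effects and Estimated Scores

We now drop the spurious effect hypothesis. Let $Q_e(c)=\mathbb E(O\mid E=e,C=c)$ and $\mathrm{ATE}=\mathbb E(Q_1-Q_0)$. This is the average treatment effect when $C$ suffices to control confounding. Write $\phi_j(\theta)$ for the difference score computed with the outcome $O-\theta E$.

**Corollary 1.** *Assume Condition 1. Let $\pi\in[\eta,1-\eta]$ be an additive threshold model with direction $s$. Let $Q_0$ and $Q_1$ have direction $t$, with $\theta_-\le Q_1-Q_0\le\theta_+$. Put $\phi_j^*=\phi_j(\theta_-)$ if $s_j=t_j$, and $\phi_j^*=-\phi_j(\theta_+)$ otherwise. Then $\phi_j^*\ge0$ and, for every $A$,*
$$|\mathrm{ATE}(A)-\mathrm{ATE}|\le8\eta^{-3/2}\Bigl(\Lambda\sum_{j\notin A}\phi_j^*\Bigr)^{1/2}.$$

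If $s=t$ and $Q_1\ge Q_0$, we may take $\phi_j^*=\phi_j$. In general the shift is needed. In the linear example of Haris and Platt, $\phi_j=\alpha_j(\beta_j+\theta\alpha_j)/3$, and a protective effect $\theta$ can cancel the score of a true confounder.

**Comment 4.** Our bounds hold for all $A$ simultaneously, so they apply to sets chosen from data. Suppose that $\max_j|\widehat\phi_j-\phi_j|\le e_n$. For the estimated top $K$, the sum of the omitted $|\phi_j|$ exceeds that for the true top $K$ by at most $2Ke_n$. If $m$ covariates enter the additive model and $\widehat A$ contains every $j$ with $|\widehat\phi_j|>z$, then $R(\widehat A)\le5\{\Lambda m(z+e_n)\}^{1/2}$. No minimum signal strength is needed.

## 4 Examples

Three calculations, all with independent binary covariates, mark the limits of Theorem 1.

### 4.1 Sharpness of the Exponent

Let the prevalences be $q$, $1/2$ and $1/2$, and let
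$$\pi=\tau=\tfrac14+\tfrac12\,1\{C_1+C_2+2C_3\ge2\}.$$
For small $q$ the top two covariates are $A=\{1,3\}$. The omitted covariate matters only when $C_1=1$ and $C_3=0$, so $R(A)=q/32$ and $\gamma_2=q^2/64$. Hence $R(A)=\gamma_2^{1/2}/4$, and $\gamma_2$ can be arbitrarily small.

### 4.2 Interactions Among Rare Covariates

Take $2m$ covariates of prevalence $m^{-1/2}$, and let $\pi=\tau=1\{\sum_{k\le m}C_{2k-1}C_{2k}>0\}$. Then $\sum_j\gamma_j\le2m^{-1/2}\to0$, while $R(\emptyset)\to e^{-1}(1-e^{-1})$. Theorem 1 therefore fails if both models may contain two-way interactions. The Efron–Stein inequality gives $S_\pi(\zeta)\le2\zeta$, so the bound on prevalences in Theorem 3 is also needed. Keller and Kindler (2013) note a similar phenomenon for triangles in sparse random graphs.

### 4.3 A Non-Monotone Outcome

For two covariates of prevalence $1/2$, let $\pi=C_1C_2$ and $\tau=1\{C_1=C_2\}$. Here $\pi$ is an additive threshold model and both scores vanish, but $R(\emptyset)=1/8$. Monotonicity of the second regression cannot simply be dropped.

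## 5 Conclusion

We have shown that one-variable Bross scores control joint confounding, with the optimal exponent, when the covariates are totally positive in the directions of their effects and one of two monotone regressions is additive. Every other dependence class admits a logistic counterexample. This gives investigators a concrete thing to examine before relying on hdPS: covariates whose conditional association opposes the directions of their effects.

The numerical constants have not been optimized, and the bound is conservative when many omitted covariates are near copies of selected ones. We do not know whether the logarithm in (2) is needed for continuous covariates. Theorem 2 characterizes the covariate laws for additive models, and Theorem 3 characterizes the exposure models for independent binary covariates that are not rare. A characterization of non-additive models under rare or dependent covariates remains open, as does a corresponding theory for group scores.

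## Web Appendix A

This appendix proves Theorem 1. We split the additive index into three parts. Terms strongly associated with the threshold function are conditioned on, at a cost paid by their scores. Terms whose association is small relative to their weight serve as noise, which smooths the threshold. The smoothed function is then Lipschitz in each remaining term, with a constant controlled by that term's marginal association. Throughout, "increasing" means coordinatewise nondecreasing.

### A.1 Preliminaries

The four functions theorem (Karlin and Rinott, 1980, Theorem 2.1) concerns nonnegative functions and a product of $\sigma$-finite measures. It states that if $f_1(c)f_2(c')\le f_3(c\vee c')f_4(c\wedge c')$ for all $c,c'$, then $\int f_1\int f_2\le\int f_3\int f_4$.

Call $\mathcal F$ a *grid field* if it is generated by partitioning each $\mathcal C_j$ into finitely many intervals. Let $C$ be MTP$_2$, and let $h,h'$ be bounded and increasing. The following are standard consequences of the theorem.

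- **(F1)** The marginal laws of $C$, and the law of its grid cell, are MTP$_2$.
- **(F2)** $\operatorname{Cov}(h,h'\mid\mathcal F)\ge0$. Here it suffices that $h$ and $h'$ be increasing within each cell.
- **(F3)** $\mathbb E(h\mid\mathcal F)$ is increasing across cells of positive probability.

By the law of total covariance and martingale convergence, these imply, for a grid field or for $\mathcal F=\sigma(C_A)$,
$$0\le\mathbb E\operatorname{Cov}(h,h'\mid\mathcal F)\le\operatorname{Cov}(h,h'),\qquad \operatorname{Cov}(h_j,h'_j)\ge0.\tag{4}$$

In the next two lemmas, $C$ is MTP$_2$ and takes finitely many values.

**Lemma 2.** *Let $U,V$ be increasing functions of $C$, let $f=1\{U+V>0\}$, and suppose that $\sigma=\min_x\mathbb E|V-x|>0$. There is a nondecreasing function $\Psi$, with Lipschitz constant at most $1/(2\sigma)$, such that*
$$\mathbb E|f-\Psi(U)|\le\operatorname{Cov}(f,V)/\sigma.$$

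*Proof.* For real $x$, put $H_x=1\{V>x\}$, $f^x=1\{U+x>0\}$ and $m(x)=\min(\mathbb EH_x,1-\mathbb EH_x)$. We have $f\ge f^x$ where $H_x=1$, and $f\le f^x$ where $H_x=0$. Also $\operatorname{Cov}(f^x,H_x)\ge0$ by (F2). Hence
$$\operatorname{Cov}(f,H_x)\ge\operatorname{Cov}(f-f^x,H_x)=\mathbb E\bigl(|f-f^x|\,|H_x-\mathbb EH_x|\bigr)\ge m(x)\,\mathbb E|f-f^x|.$$
Now $\int\operatorname{Cov}(f,H_x)\,dx=\operatorname{Cov}(f,V)$, $\int m(x)\,dx=\sigma$ and $m\le1/2$. Integrating over $x$ proves the claim with
$$\Psi(u)=\sigma^{-1}\int1\{u+x>0\}\,m(x)\,dx.\qquad\square$$

**Lemma 3.** *Let $Z_k$ be increasing functions of $C$, and let $I_k$ be increasing indicators with variances $v_k$. If $y_k\in[0,1]$ and $\sum_kv_ky_k^2\le3/4$, then for every real $x$,*
$$\mathbb E\Bigl|\sum_kZ_k-x\Bigr|\ge\frac25\sum_ky_k\operatorname{Cov}(I_k,Z_k).$$

*Proof.* We first pass to independent summands, as in Denuit et al. (2001). We use the identities
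$$(a+b)_+=\int1\{a>z\}1\{b>-z\}\,dz,\qquad |a|=2a_+-a.$$
Together with (F2), they show that for increasing $Z,Z'$, replacing $Z'$ by an independent copy does not increase $\mathbb E|Z+Z'-x|$. Apply this to one summand at a time, conditionally on the copies already introduced. We may therefore assume that the pairs $(Z_k,I_k)$ are independent.

We now test against a Riesz-type product. Let $\varphi_k=\mathbb Ee^{\mathrm iy_kI_k}$, so that $1\ge|\varphi_k|^2=1-2v_k(1-\cos y_k)\ge1-v_ky_k^2$. The variable
$$\Theta=\operatorname{Im}\prod_k\frac{e^{\mathrm iy_kI_k}}{\varphi_k}$$
has mean zero, and $|\Theta|\le(1-\sum_kv_ky_k^2)^{-1/2}\le2$. By independence,
$$\mathbb E(Z_k\Theta)=\operatorname{Cov}(I_k,Z_k)\operatorname{Im}\frac{e^{\mathrm iy_k}-1}{\varphi_k}=\operatorname{Cov}(I_k,Z_k)\frac{\sin y_k}{|\varphi_k|^2}\ge\frac45y_k\operatorname{Cov}(I_k,Z_k).$$
Sum over $k$ and use $\mathbb E\{(\sum_kZ_k-x)\Theta\}\le2\,\mathbb E|\sum_kZ_k-x|$. $\square$

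### A.2 The Finite Increasing Case

**Proposition 1.** *Let $\mathcal C_j=\{0,\dots,L_j-1\}$ with $L_j\le L$, and let $C$ have a strictly positive MTP$_2$ law. Let $f$ be an additive threshold model with direction $(1,\dots,1)$. Let $g$ be increasing and vary by at most one within each stratum of $C_A$. Write $N$ for the set of $j\notin A$ that enter $f$. Then $B=\mathbb E\operatorname{Cov}(f,g\mid C_A)$ satisfies*
$$B^2\le50\Lambda\sum_{j\in N}\operatorname{Cov}(f_j,g_j),\qquad B^2\le6400\sum_{j\in N}\operatorname{sd}(f_j)\operatorname{sd}(g_j).$$

*Proof.* Fix $\varepsilon>0$. Until Step 5, let $f=1\{\sum_ja_j(C_j)>0\}$ be a single threshold function.

**Step 1: cuts and bands.** A *cut* is a pair $u=(j,l)$ with $j\in N$ and $1\le l<L_j$. Define
$$I_u=1\{C_j\ge l\},\qquad w_u=a_j(l)-a_j(l-1)\ge0,\qquad \kappa_h(u)=\operatorname{Cov}(h,I_u),$$
$$m_u=\min(\mathbb EI_u,1-\mathbb EI_u),\qquad v_u=m_u(1-m_u).$$
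A cut lies on the *upper side* if $\mathbb EI_u\le1/2$, and on the *lower side* otherwise. Let $u,u'$ be cuts of one covariate on one side, with $m_{u'}\le m_u$. For increasing $h$,
$$\operatorname{Cov}(I_u,I_{u'})=m_{u'}(1-m_u),\qquad \frac{\kappa_h(u)}{m_u}\le\frac{\kappa_h(u')}{m_{u'}},\qquad \kappa_h(u')\le2\kappa_h(u).\tag{5}$$
To see the inequalities on the upper side, note that $\kappa_h(u)/m_u=\mathbb E(h\mid C_j\ge l)-\mathbb Eh$ increases with $l$, by (F3). Likewise $\kappa_h(u)/(1-m_u)=\mathbb Eh-\mathbb E(h\mid C_j<l)$ decreases with $l$. The lower side is symmetric.

A *band* is a set of consecutive cuts of one covariate on one side. Its *anchor* is its cut with the largest $m_u$. For a band $i$, let $I_i,m_i,v_i,\kappa_h(i)$ refer to its anchor, and put
$$Z_i=\sum_{u\in i}w_uI_u,\qquad W_i=\sum_{u\in i}w_u.$$
We partition the cuts into bands by one of two schemes, indexed by $b$.

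- **Scheme $b=1$.** Every cut is a band of its own, called *regular*.
- **Scheme $b=2$.** Fix an integer $D\ge\log_2(8p)$. On each side of each covariate, the *regular* bands are $\{u:2^{-d-1}<m_u\le2^{-d}\}$ for $1\le d<D$. Among the cuts with $m_u\le2^{-D}$, those with $\kappa_f(u)\le\varepsilon m_u$ form the *inner tail* and the others form the *outer tail*. Both are bands, by (5). Empty bands are ignored.

Set $y_i=1$ for inner tails, and $y_i=\kappa_f(i)/(\varepsilon v_i)$ for all other bands. Outer tails have $y_i>1$, since $v_i<m_i$. By (5), regular bands satisfy
$$\operatorname{Cov}(I_i,Z_i)\ge W_iv_i/b,\qquad \operatorname{Cov}(h,Z_i)\le bW_i\kappa_h(i)\quad\text{for increasing }h.\tag{6}$$
Regular bands and inner tails both satisfy
$$\operatorname{Cov}(f,Z_i)\le b^2\varepsilon y_i\operatorname{Cov}(I_i,Z_i).\tag{7}$$
For regular bands this follows from (6). For inner tails it follows from $\kappa_f(u)\le\varepsilon m_u\le2\varepsilon\operatorname{Cov}(I_i,I_u)$.

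**Step 2: three classes of bands.** Set aside the bands with $W_i=0$. Among the others, let $\mathcal S$ consist of those with $y_i>1$.

List the remaining regular bands in decreasing order of $W_i/y_i$, read as $\infty$ if $y_i=0$. Let $\mathcal N_0$ be the shortest initial segment with $\sum v_iy_i^2\ge1/4$, or the whole list if there is none. Let $\mathcal L$ be the rest of the list, and let $\mathcal N$ be $\mathcal N_0$ together with the inner tails. Each listed band has $v_iy_i^2\le1/4$, so
$$\sum_{i\in\mathcal N}v_iy_i^2\le\tfrac12+2p\,2^{-D}\le\tfrac34,\tag{8}$$
where the term $2p\,2^{-D}$ is absent if $b=1$.

Let $\mathcal F$ be the grid field generated by $C_A$ and by all cuts in the bands of $\mathcal S$. Put
$$V=\sum_{i\in\mathcal N}Z_i,\qquad U=\sum_ja_j(C_j)-V.$$
Both are increasing, and $U-\sum_{i\in\mathcal L}Z_i$ is $\mathcal F$-measurable.

**Step 3: conditioning on $\mathcal S$.** We show that
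$$B-\mathbb E\operatorname{Cov}(f,g\mid\mathcal F)\le2\sum_{i\in\mathcal S}\kappa_g(i)\le2\sum_{i\in\mathcal S}y_i\kappa_g(i).\tag{9}$$
Starting from $\sigma(C_A)$, add the bands of $\mathcal S$ one at a time. Suppose that band $i$ refines $\mathcal G$ to $\mathcal G'$, and let $g'=\mathbb E(g\mid\mathcal G')$, which is increasing by (F3). For any $\mathcal G$-measurable $g''$, the expected conditional covariance falls by
$$\mathbb E\bigl[\{\mathbb E(f\mid\mathcal G')-\mathbb E(f\mid\mathcal G)\}(g'-g'')\bigr]\le\mathbb E|g'-g''|.$$

Suppose that the band lies on the upper side and consists of the cuts $(j,l),\dots,(j,l')$. Then the levels $l-1,\dots,l'$ lie in a single interval $T$ of the partition of $\mathcal C_j$ given by $\mathcal G$. Define $g''$ from $g'$ by replacing $c_j$ with $l-1$ whenever $c_j\in T$. This function is increasing and $\mathcal G$-measurable. Moreover, $g'-g''$ is nonnegative and vanishes where $I_i=0$. By (F2),
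$$\kappa_g(i)=\operatorname{Cov}(g',I_i)\ge\operatorname{Cov}(g'-g'',I_i)=(1-m_i)\,\mathbb E|g'-g''|\ge\tfrac12\mathbb E|g'-g''|.$$
For a band on the lower side, reverse all coordinates and replace $g$ by $-g$ to obtain the same bound. Summing over the bands gives (9).

**Step 4: smoothing with $\mathcal N$.** We show that
$$\mathbb E\operatorname{Cov}(f,g\mid\mathcal F)\le\tfrac52b^2\varepsilon+5b^2\sum_{i\in\mathcal L}y_i\kappa_g(i).\tag{10}$$
If $\mathcal N$ is empty, so is $\mathcal L$. Then $f$ is $\mathcal F$-measurable and (10) is trivial.

Otherwise $\sigma=\min_x\mathbb E|V-x|$ is positive. By (7), (8) and Lemma 3,
$$\operatorname{Cov}(f,V)\le b^2\varepsilon\sum_{i\in\mathcal N}y_i\operatorname{Cov}(I_i,Z_i)\le\tfrac52b^2\varepsilon\sigma.$$
Lemma 2 gives $\tilde f=\Psi(U)$ with $\mathbb E|f-\tilde f|\le\frac52b^2\varepsilon$. Since $|g-\mathbb E(g\mid\mathcal F)|\le1$,
$$\mathbb E\operatorname{Cov}(f-\tilde f,g\mid\mathcal F)\le\tfrac52b^2\varepsilon.$$
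If $\mathcal L$ is empty, $\tilde f$ is $\mathcal F$-measurable and (10) follows.

If $\mathcal L$ is not empty, let $r\in(0,\infty)$ be the ratio $W_i/y_i$ of the last member of $\mathcal N_0$. Then $W_i\ge ry_i$ on $\mathcal N_0$ and $W_i\le ry_i$ on $\mathcal L$. Lemma 3 and (6) give
$$\sigma\ge\frac2{5b}\sum_{i\in\mathcal N_0}y_iW_iv_i\ge\frac{2r}{5b}\sum_{i\in\mathcal N_0}v_iy_i^2\ge\frac r{10b}.$$
By the Lipschitz property of $\Psi$, the function $(2\sigma)^{-1}\sum_{i\in\mathcal L}Z_i-\tilde f$ is increasing within each cell of $\mathcal F$. Using (F2), (4) and (6) in turn,
$$\mathbb E\operatorname{Cov}(\tilde f,g\mid\mathcal F)\le\frac1{2\sigma}\sum_{i\in\mathcal L}\operatorname{Cov}(Z_i,g)\le\frac{5b}{r}\sum_{i\in\mathcal L}bW_i\kappa_g(i)\le5b^2\sum_{i\in\mathcal L}y_i\kappa_g(i).$$
This proves (10).

**Step 5: from bands to scores.** Adding (9) and (10) gives
$$B\le b^2\Bigl(\frac{5\varepsilon}2+\frac{5\Sigma}\varepsilon\Bigr),\qquad \Sigma=\sum_i\frac{\kappa_f(i)\kappa_g(i)}{v_i}.\tag{11}$$
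The terms are nonnegative, so we let the sum run over all regular bands and outer tails, including those set aside.

A term belonging to covariate $j$ equals $\operatorname{Cov}\{\mathbb E(f_j\mid I_i),\mathbb E(g_j\mid I_i)\}$. By (F2) and (F3), it is at most $\operatorname{Cov}(f_j,g_j)$. Each covariate contributes at most $M$ terms, where $M=L-1$ if $b=1$ and $M=2D$ if $b=2$. We may therefore replace $\Sigma$ by $M\sum_{j\in N}\operatorname{Cov}(f_j,g_j)$. The resulting inequality is affine in $f$, so it extends to the mixtures (1). Minimizing over $\varepsilon$ gives
$$B^2\le50b^4M\sum_{j\in N}\operatorname{Cov}(f_j,g_j).$$
Taking the better scheme, with $D=\lceil\log_2(8p)\rceil$, proves the first claim.

For the second claim, take $b=2$ with $D$ so large that all tails are empty. The bands then do not depend on $\varepsilon$ or on the $a_j$. Thus (11) itself extends to mixtures, and $B^2\le800\Sigma$.

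Give the $d$th upper band of a covariate position $d$, and its $d$th lower band position $1-d$. Consider two anchors with $m'\le m$. Their squared correlation is at most $m'/m$ if they lie on the same side, and at most $4mm'$ otherwise. In either case, anchors whose positions differ by $k\ge1$ have correlation at most $2^{-(k-1)/2}$. Their correlation matrix therefore has row sums, and hence largest eigenvalue, at most $1+2/(1-2^{-1/2})<8$.

It follows that $\sum_i\kappa_h(i)^2/v_i\le8\operatorname{Var}(h_j)$, where the sum is over the bands of covariate $j$. The Cauchy–Schwarz inequality gives $\Sigma\le8\sum_{j\in N}\operatorname{sd}(f_j)\operatorname{sd}(g_j)$, as required. $\square$

### A.3 Proof of Theorem 1

The second inequality in (2) follows from Lemma 1. The other claims are symmetric in $\pi$ and $\tau$. Write $f$ for the additive threshold model and $g$ for the other function. Recode the covariates so that $f$ has direction $(1,\dots,1)$. Let $J_+$ and $J_-$ be the coordinates in which the direction of $g$ is then $+1$ and $-1$, respectively.

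*The two blocks are independent.* Apply (F2) in each of the two orientations of Condition 1. The indicators of $\{C_{J_+}\ge x\}$ and $\{C_{J_-}\ge z\}$ have a covariance that is both nonnegative and nonpositive, for all $x$ and $z$. Hence $C_{J_+}\perp C_{J_-}$.

*The finite case.* Suppose that $C$ has a strictly positive law on a finite grid, with levels coded $0,1,2,\dots$. Decompose
$$\operatorname{Cov}(f,g\mid C_A)=\mathbb E\{\operatorname{Cov}(f,g\mid C_{A\cup J_-})\mid C_A\}+\operatorname{Cov}(f_{A\cup J_-},g_{A\cup J_-}\mid C_A).$$
The first term is nonnegative by (F2). The second is nonpositive, because $f_{A\cup J_-}$ increases and $g_{A\cup J_-}$ decreases in the coordinates of $J_-$. Therefore
$$\mathbb E\{\operatorname{Cov}(f,g\mid C_A)\}_+\le\mathbb E\operatorname{Cov}(f,g\mid C_{A\cup J_-}).$$

Replace $g$ on the right by $g+\sum_{j\in J_-}C_j$. This function is increasing in every coordinate and varies by at most one within strata of $C_{A\cup J_-}$. The replacement leaves the right side unchanged. By independence, it changes $g_j$ only by a constant for $j\in J_+$. Proposition 1, applied with $A\cup J_-$, gives
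$$\mathbb E\{\operatorname{Cov}(f,g\mid C_A)\}_+\le\Bigl(50\Lambda\sum_{j\in N\cap J_+}|\gamma_j|\Bigr)^{1/2},$$
where $N$ is the set of $j\notin A$ that enter $f$.

Replacing $g$ by $1-g$ bounds the negative part by the corresponding sum over $J_-$. Adding, and using $\sqrt x+\sqrt z\le\sqrt{2(x+z)}$, proves (2). The second bound of Proposition 1 gives (3) in the same way, since $80\sqrt2<114$.

*Removing positivity.* On a finite grid, perturb each coordinate independently by the transition kernel proportional to $\xi^{|l-l'|}$, where $0<\xi<1$. This kernel is totally positive in both orientations. By (F1), the perturbed law satisfies Condition 1, and it is strictly positive. Let $\xi\to0$. Both sides of each inequality converge, because strata of vanishing probability make vanishing contributions.

*General covariates.* Both sides are continuous in $f$ under bounded $L^2$ convergence. Averages of independent draws from $\nu$ approximate $f$ in $L^2$, so we may assume that $\nu$ has finite support. Let
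$$r_n(x)=\max\{-n,\min(n,2^{-n}\lfloor2^nx\rfloor)\}.$$
Partition $\mathcal C_j$ according to the values of $r_n(c_j)$ and of all $r_n\{a_j(c_j,\omega)\}$. These are nested finite partitions into at most $L$ intervals, and they generate the Borel sets.

Define $f^{(n)}$ by replacing each $a_j$ with $r_n(a_j)$. Then $f^{(n)}\to f$ pointwise, since $r_n(x)\to x$, eventually from below. Let $g^{(n)}$ be the conditional mean of $g$ on the grid cells. By (F3), it has the same direction as $g$ on cells of positive probability. On a null cell, define it as its maximum over the cells of positive probability that precede that cell in the direction of $g$, or zero if there are none.

By (F1), the finite case applies to $(f^{(n)},g^{(n)})$ and the discretized covariates. By martingale convergence, all conditional means in the inequalities converge in $L^2$. Letting $n\to\infty$ completes the proof. $\square$

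## Web Appendix B

This appendix contains the remaining proofs.

### B.1 Proofs of Lemma 1 and Comment 3

For any bounded $X$,
$$\mathbb E(X\mid E=1)-\mathbb E(X\mid E=0)=\operatorname{Cov}(X,E)/\operatorname{Var}(E).$$
Take $X=\tau_j$ and note that $\operatorname{Cov}(\tau_j,E)=\gamma_j$. This proves the first claim of Lemma 1. For the second, take $X=O$ conditionally on $C_A$. The hypothesis $O\perp E\mid C$ gives $\operatorname{Cov}(O,E\mid C_A)=\operatorname{Cov}(\pi,\tau\mid C_A)$.

For Comment 3, recode so that all directions are $+1$. Then $R(A)=\mathbb E\operatorname{Cov}(\pi,\tau\mid C_A)$. The function $\lambda_2\sum_ja_j-\pi$ is increasing, so (4) gives $R(A)\le\lambda_2\sum_{j\notin A}\operatorname{Cov}(a_j,\tau_j)$. The function $\pi-\lambda_1a_j$ is also increasing, so (4) gives $\lambda_1\operatorname{Cov}(a_j,\tau_j)\le\gamma_j$. $\square$

### B.2 Proof of Theorem 2

Multiplication by $\prod_j\ell_j(c_j)$ preserves Condition 1. Hence statement 1 implies statement 2, by Theorem 1. Taking $A=\{j\}^c$ shows that statement 2 implies statement 3.

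Suppose that statement 1 fails. Since $\gamma_j$ and $\operatorname{Cov}(\pi,\tau\mid C_A)$ are symmetric in $\pi$ and $\tau$, we may assume that it fails for $s$. Recode so that $s=(1,\dots,1)$.

A strictly positive density is MTP$_2$ if it is totally positive in each pair of coordinates with the others fixed (Karlin and Rinott, 1980, Proposition 2.1). There are thus indices $k\ne j$, values $x<x'$ of $C_k$, values $z<z'$ of $C_j$, and values $c^0$ of the other covariates, such that
$$\rho(x,z,c^0)\,\rho(x',z',c^0)<\rho(x,z',c^0)\,\rho(x',z,c^0).$$

Put $I=1\{C_k>(x+x')/2\}$ and $I'=1\{C_j>(z+z')/2\}$. Take the factors $\ell_1,\dots,\ell_p$ to be narrow bumps of unit mass at these values. By continuity, the resulting law has $\operatorname{Cov}(I,I')<0$. Adding a small positive constant to each factor preserves this inequality and gives a member of $[\rho]$.

Under that law, consider
$$\pi=\operatorname{expit}\{(1-a)I+aI'\},\qquad \tau=\operatorname{expit}(t_jI').$$
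The covariance $\operatorname{Cov}(\pi,I')$ is negative at $a=0$ and positive at $a=1$, so it vanishes at some $a\in(0,1)$. Since $\tau$ is an affine function of $I'$, we obtain $\gamma_j=\operatorname{Cov}(\pi,\tau)=0$.

Given all the other covariates, $I'$ is nondegenerate, and both $\pi$ and $\tau$ are strictly monotone in it. Thus $\operatorname{Cov}(\pi,\tau\mid C_{\{j\}^c})$ is nonzero, with sign $t_j$, in every stratum. Hence $R(\{j\}^c)>0$ and statement 3 fails. If $O$ and $E$ are generated independently given $C$, Lemma 1 gives $\mathrm{ATE}(\{j\}^c)\ne0$. $\square$

### B.3 Proof of Theorem 3

For the first inequality, take $\tau=\pi$. Then $R(A)=\mathbb E\operatorname{Var}(\pi\mid C_A)\le1/4$. The scores are nonnegative, and independence gives
$$\sum_j\phi_j\le\frac{\operatorname{Var}(\pi)}{\mu_E(1-\mu_E)}\le1.$$
By Markov's inequality, the scores omitted by $A_\zeta$ sum to more than $\sqrt\zeta$ with probability at most $\sqrt\zeta$. Averaging $R(A_\zeta)$ proves the claim.

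For the second inequality, let $\chi_j$ be the standardized $C_j$, and put $\widehat h(T)=\mathbb E(h\prod_{j\in T}\chi_j)$. Define $\iota_j(h)=\mathbb E|\mathbb E(h\chi_j\mid C_{\{j\}^c})|$. We claim that if $|h|\le1/2$ and $\sum_{j\in J}\iota_j(h)^2\le\delta$, then
$$\sum_{|T|\le d,\ T\cap J\ne\emptyset}\widehat h(T)^2\le\tfrac12(6/\sqrt\eta)^d\sqrt\delta.\tag{12}$$

We use the random partition argument of Talagrand (1996) and Keller and Kindler (2013). For $J'\subseteq J$ and $j\in J'$, let $G_j=\mathbb E(h\chi_j\mid C_{(J')^c})$. Its coefficients are the $\widehat h(T)$ with $T\cap J'=\{j\}$. Hence $\sum_{j\in J'}\|G_j\|_2^2\le1/4$. Also $\|G_j\|_1\le\iota_j(h)$, by Jensen's inequality.

Let $G_j'$ be the part of $G_j$ of degree at most $d$. Hypercontractivity gives $\|G'_j\|_4\le(3/\sqrt\eta)^{d/2}\|G'_j\|_2$ (O'Donnell, 2014, Theorem 10.21). By Hölder's inequality, $\|G_j'\|_2^2\le\|G_j\|_{4/3}\|G_j'\|_4$, and so
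$$\|G_j'\|_2^2\le(3/\sqrt\eta)^d\|G_j\|_{4/3}^2\le(3/\sqrt\eta)^d\|G_j\|_1\|G_j\|_2.$$
The Cauchy–Schwarz inequality gives $\sum_{j\in J'}\|G_j'\|_2^2\le\frac12(3/\sqrt\eta)^d\sqrt\delta$. Now choose $J'$ uniformly among the subsets of $J$. Each $T$ in (12) has $|T\cap J'|=1$ with probability at least $2^{-d}$. This proves (12).

Next take a monotone $\tau$ and a set $A$ with $\sum_{j\notin A}|\phi_j|\le\delta$. Put $f=\pi-1/2$ and $g=\pm(\tau-1/2)$, where the sign in each stratum of $C_A$ is that of $\operatorname{Cov}(\pi,\tau\mid C_A)$, with $+$ at zero. Then
$$R(A)=\mathbb E\operatorname{Cov}(f,g\mid C_A)=\sum_{T\not\subseteq A}\widehat f(T)\,\widehat g(T).$$

By monotonicity of $\pi$ and $\tau$, we have $\iota_j(f)\iota_j(g)=|\gamma_j|\le|\phi_j|$ for $j\notin A$. Split $A^c$ into the set $J_1$ where $\iota_j(f)\le\iota_j(g)$ and its complement $J_2$. Then (12) applies to $(f,J_1)$ and to $(g,J_2)$. Every $T\not\subseteq A$ meets $J_1$ or $J_2$. By the Cauchy–Schwarz inequality, the terms with $|T|\le d$ contribute at most $(6/\sqrt\eta)^{d/2}\delta^{1/4}$.

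Finally,
$$S_\pi(1/d)=\sum_T\{1-(1-1/d)^{|T|}\}\widehat f(T)^2\ge(1-e^{-1})\sum_{|T|>d}\widehat f(T)^2.$$
Since $\|g\|_2\le1/2$, the terms with $|T|>d$ contribute at most $S_\pi(1/d)^{1/2}$. This proves the second inequality.

The first inequality shows that uniform validity implies noise stability. The second gives the converse, on choosing $d$ large and then $\delta$ small. $\square$

### B.4 Proof of Corollary 1

Computing $\mathbb E(O\mid E=e,C_A)$ by conditioning on $C$ gives
$$\mathrm{ATE}(A)-\mathrm{ATE}=\mathbb E\left\{\frac{\operatorname{Cov}(\pi,Q_1\mid C_A)}{\pi_A}+\frac{\operatorname{Cov}(\pi,Q_0\mid C_A)}{1-\pi_A}\right\}.$$
Write $\gamma_{ej}=\operatorname{Cov}\{\pi_j,(Q_e)_j\}$. Theorem 1, applied to the pairs $(\pi,Q_0)$ and $(\pi,Q_1)$, yields
$$|\mathrm{ATE}(A)-\mathrm{ATE}|\le\frac{10}\eta\Bigl\{2\Lambda\sum_{j\notin A}\bigl(|\gamma_{0j}|+|\gamma_{1j}|\bigr)\Bigr\}^{1/2}.\tag{13}$$

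Recode so that $\pi$ is increasing, and let $J_+$ and $J_-$ be as in Section A.3. The regression of $O-\theta E$ on $C$ is $h^\theta=(1-\pi)Q_0+\pi(Q_1-\theta)$. Let $\Delta$ denote the change from $c$ to a point $c'\ge c$. Then
$$\Delta h^\theta=\{1-\pi(c')\}\Delta Q_0+\pi(c')\Delta Q_1+\{Q_1(c)-Q_0(c)-\theta\}\Delta\pi.$$
Consequently, $h^{\theta_-}-\eta(Q_0+Q_1)$ increases in the coordinates of $J_+$, and $h^{\theta_+}-\eta(Q_0+Q_1)$ decreases in those of $J_-$.

Average each of these functions over the other, independent, block and apply (4). The same argument applied to $Q_e$ shows that $\gamma_{ej}\ge0$ on $J_+$ and $\gamma_{ej}\le0$ on $J_-$. We obtain
$$\eta\bigl(|\gamma_{0j}|+|\gamma_{1j}|\bigr)\le\mu_E(1-\mu_E)\,\phi_j^*\le\phi_j^*/4.$$
In particular $\phi_j^*\ge0$. Substituting into (13) gives the stated bound, with constant $\sqrt{50}<8$. $\square$
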